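\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cD}{\mathcal D}
\newcommand{\supp}{\operatorname{supp}}

\title{Observability from thin sets for the Kolmogorov equation\\
in the whole space: the sharp dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this Note the Kolmogorov equation on $\R^d_x\times\R^d_v$ is observed at a set of
positions and, at each of these positions, at a set of velocities. We assume that these
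sets are uniformly spread, with dimension larger than $d-2$ for the positions and larger
than $d-1$ for the velocities. We prove observability and null controllability from every
set of times of positive measure, and we show that neither strict inequality can be
relaxed. Positions of dimension $d-1$ do not suffice in general for the heat equation, nor
for an estimate at a single time. When $d=1$, any relatively dense set of positions is
allowed, with no arithmetic condition.

\medskip
\noindent{\bf R\'esum\'e.}
{\bf Observabilit\'e de l'\'equation de Kolmogorov depuis des ensembles minces : les
dimensions optimales.}
L'\'equation de Kolmogorov sur $\R^d_x\times\R^d_v$ est observable et contr\^olable \`a
z\'ero en tout temps depuis des ensembles uniform\'ement r\'epartis, de dimension
strictement sup\'erieure \`a $d-2$ en position et \`a $d-1$ en vitesse. Ces deux seuils
sont optimaux.
\end{abstract}

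\section{Introduction and the main results}

Let $d\ge1$. We study the Cauchy problem
\begin{equation}\label{K}
\begin{cases}
(\partial_t+v\cdot\nabla_x-\Delta_v)g=0 &\text{in }(0,\infty)\times\R^d\times\R^d,\\
g(0,\cdot)=g_0\in L^2(\R^{2d}).
\end{cases}
\end{equation}
We write $\|\cdot\|$ for the norm of $L^2(\R^{2d})$ and $B(y,r)$ for a closed Euclidean
ball. The solution is smooth for $t>0$, so it can be restricted to any subset of the phase
space. The observability problem is to find the subsets on which these restrictions
control $\|g(T)\|$.

Le Rousseau and Moyano \cite{LM} proved observability from products
$\omega_x\times\omega_v$ in which each factor contains a ball of fixed radius near every
point. Zhang \cite{Z} removed the product structure. He proved an interpolation estimate
at a single time, and deduced observability from any set of times of positive measure,
with the constant $e^{C(1+1/T^3)}$ on $(0,T)$. Balls were later replaced by thick
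measurable sets \cite{AB,BEP}; see \cite{AM,BEP,BGST} for moving sets and \cite{Mar} for a
recent account. In all these results the observed set has positive Lebesgue measure.

For the heat equation in $n$ variables, sets of measure zero have been studied as well.
After the work of Burq and Moyano \cite{BM}, Green, Le Balc'h, Martin and Orsoni
\cite{GLMO} showed that every set of Hausdorff dimension larger than $n-1$ in a bounded
$C^1$ domain is observable; logarithmic refinements are in \cite{HWW}. Nodal sets of
eigenfunctions show that $n-1$ cannot be lowered. Some smaller sets are observable, but
for reasons other than their dimension, such as a product structure \cite{GLMO} or the
arithmetic condition of Dolecki \cite{D} for a point of an interval.

We show that for \eqref{K} the threshold in the position variable is one unit lower than
for the heat equation. It is convenient to describe the observation by a measure.

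\begin{definition}\label{def}
Let $a,b\in[0,d]$. A positive Borel measure $\mu$ on $\R^{2d}$ is \emph{$(a,b)$-thick} if
there are $R,K\ge1$ with the following properties. Every ball of radius $1$ has measure at
most $K$. For every $(x_0,v_0)\in\R^{2d}$, there are a probability measure $\sigma$ on
$B(x_0,R)$ and a Borel family $(\kappa_x)$ of probability measures on $B(v_0,R)$ such that
\begin{equation}\label{thick}
\sigma(\mathrm dx)\,\kappa_x(\mathrm dv)\le K\mu,\qquad
\sigma(B(y,r))\le Kr^a,\qquad \kappa_x(B(y,r))\le Kr^b
\end{equation}
for all $x,y\in\R^d$ and $r>0$.
\end{definition}

Thus, near each point of the phase space, the observed positions have dimension at least
$a$, and the velocities observed at each of them have dimension at least $b$. No product
structure, periodicity or smoothness is required. If $a=0$, then $\sigma$ may be a Dirac
mass. By Fubini's theorem, the Lebesgue measure on a thick set, and in particular on a set
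as in \cite{Z}, is $(d,d)$-thick. Here is our main result.

\begin{theorem}\label{main}
Let $\mu$ be $(a,b)$-thick, with
\begin{equation}\label{range}
a>d-2\qquad\text{and}\qquad b>d-1.
\end{equation}
There is $C=C(d,a,b,R,K)$ such that, for every $T>0$ and every measurable set
$E\subset(0,T)$ of positive measure, all solutions of \eqref{K} satisfy
\begin{equation}\label{obs}
\|g(T)\|\le C_{obs}\int_E\|g(t)\|_{L^2(\mu)}\dd t,
\end{equation}
where
\[
C_{obs}=\exp\Big(\frac{C}{m^3}\log^2\frac2m\Big),\qquad m=\frac{|E|}{1+T}.
\]
\end{theorem}

For products, the hypothesis can be read on the sets themselves. Let
$\mathcal H^a_\infty(A)$ be the infimum of $\sum r_i^a$ over all coverings of $A$ by balls
of radii $r_i$. In particular $\mathcal H^0_\infty(A)=1$ if $A$ is bounded and nonempty.

\begin{corollary}\label{sets}
Let $a,b\in[0,d]$ satisfy \eqref{range}. Let $\omega=\omega_x\times\omega_v$, where
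$\omega_x,\omega_v\subset\R^d$ are closed and, for some $R>0$,
\[
\inf_{y\in\R^d}\mathcal H^a_\infty(\omega_x\cap B(y,R))>0,\qquad
\inf_{y\in\R^d}\mathcal H^b_\infty(\omega_v\cap B(y,R))>0.
\]
For $T$ and $E$ as above, there is $C'>0$ such that all solutions of \eqref{K} satisfy
\[
\|g(T)\|\le C'\int_E\Big(\sum_{j\in\Z^{2d}}\ \sup_{\omega\cap(j+[0,1]^{2d})}|g(t)|^2
\Big)^{1/2}\dd t .
\]
This applies to all nonempty closed $\Z^d$-periodic sets with $\dim_H\omega_x>d-2$ and
$\dim_H\omega_v>d-1$.
\end{corollary}

\begin{corollary}\label{control}
Under the assumptions of Theorem \ref{main}, for each $y_0\in L^2(\R^{2d})$ there is
$u\in L^\infty(E;L^2(\mu))$, of norm at most $C_{obs}\|y_0\|$, such that the mild solution
$y\in C([0,T];H^{-d-1}(\R^{2d}))$ of
\[
(\partial_t+v\cdot\nabla_x-\Delta_v)y=\mathbf 1_E(t)\,u(t)\mu,\qquad y(0)=y_0,
\]
satisfies $y(T)=0$.
\end{corollary}

When $d=1$, it is therefore enough to measure or to act at the positions $x\in\Z$, or
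along any other relatively dense sequence. When $d=2$, one may use the periodic repetition
of any compact set of positive dimension. In every dimension one may use the hyperplanes
$\{x_1\in\pi\Z\}$. This last set does not observe the heat equation, whose solutions may
be odd with respect to $x_1$ and close to $e^{-t}\sin x_1$ on arbitrarily large regions.
It does not satisfy the one-time estimate of \cite{Z} either, since $g(T)$ can be any
function $\varphi\sin x_1$ with $\hat\varphi\in C_c^\infty$.

Both bounds in \eqref{range} are optimal.

\begin{theorem}\label{sharp}
Let $T>0$ and $E=(0,T)$. In each of the following cases, \eqref{obs} fails for every
finite constant $C_{obs}$.
\begin{enumerate}
\item[(i)] $\mu$ is the surface measure on $\{(x,v):v_1\in\pi\Z\}$, which is
$(d,d-1)$-thick.
\item[(ii)] $\mu$ is the surface measure on $(p\Z^k\times\R^{d-k})\times\R^d$, which is
$(d-k,d)$-thick. Here $p>0$, $2\le k\le d$, and if $k=2$ we assume $T^3\le c_0p^2$, where
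$c_0>0$ is an absolute constant.
\end{enumerate}
Hence, for each $T>0$ and $a,b\in[0,d]$, observability on $(0,T)$ holds for all
$(a,b)$-thick measures if and only if \eqref{range} holds.
\end{theorem}

The power $3$ in $C_{obs}$ is also optimal (Remark \ref{cost}). We do not know whether
the logarithm in $C_{obs}$ is needed, nor whether (ii) holds for all $T$ when $k=2$.

The number $d-2$ has a geometric origin. Without diffusion, a solution that is small at a
set of positions is small on all the lines through this set. For a typical direction these
lines fill a set of dimension larger than $d-1$, and analytic functions propagate
smallness from such a set. On short lines the diffusion is a perturbation. However, it is
only polynomially small, whereas the smallness to be transported is exponential. We
overcome this by bounding the error by a small multiple of the quantity being estimated,
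on most of the lines.

A threshold of codimension two also appears in the work of Malinnikova \cite{Mal} on
generalized Cauchy--Riemann systems, for subsets of a hyperplane. Our argument is
different. The classical tools that it uses are credited where they occur.

Below, $C$ and $c$ are positive constants that may change from line to line.

\section{A potential-theoretic inequality and a projection lemma}

Let $D^n(z,h)\subset\mathbb C^n$ be the closed polydisc with centre $z$ and all radii
equal to $h$. For a plurisubharmonic function $u$, put
\[
u^*(z,h)=\sup_{D^n(z,h)}u .
\]
This quantity decreases to $u(z)$ as $h\downarrow0$. It is a convex function of $\log h$,
by the three-circles theorem.

The first estimate of the next lemma is a Remez-type inequality of a known kind
(compare \cite{BB,GLMO}). The second is in the spirit of Cartan's bound for logarithmic
derivatives, and of the fact that an analytic function has bounded growth on most small
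cubes \cite{DF}. We prove both.

\begin{lemma}\label{psh}
Let $d-1<s\le d$ and $\beta=(s-d+1)/2$. Let $u\le0$ be plurisubharmonic near $D^d(0,8)$,
with $\ell:=-u^*(0,1)<\infty$. Let $\lambda$ be a positive measure on
$B(0,1)\subset\R^d$ such that $\lambda(B(x,r))\le Mr^s$ for all $x$ and $r$. Then, with
$C=C(d,s)$,
\begin{gather}
\int|u|\dd\lambda\le CM\ell,\label{psh1}\\
\int\big(u^*(x,h)-u(x)\big)\dd\lambda(x)\le CM\ell\,h^\beta\qquad(0<h\le1).\label{psh2}
\end{gather}
\end{lemma}

\begin{proof}
Put $I=[-2,2]$ and $\gamma=1-\beta\in(0,1)$.

\emph{One variable.} Let $w\le0$ be subharmonic near $\{|z|\le8\}$, and let $|z_0|\le2$
with $w(z_0)>-\infty$. By the Riesz decomposition,
\[
w(z)=H(z)+\int_{|z'|<7}\log\frac{8|z-z'|}{|64-z\overline{z'}|}\dd\varpi(z')
\qquad(|z|<7),
\]
where $\varpi\ge0$ and $H\le0$ is harmonic. The kernel is at most $-c$ when $z=z_0$.
Together with Harnack's inequality, this gives
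\[
\varpi(\{|z'|<7\})+\sup_{|z|\le6}\big(|H|+|\nabla H|\big)\le C|w(z_0)|.
\]
For $|z|\le6$, the kernel is the sum of $\log|z-z'|$ and a function bounded in $C^1$.
Moreover $|\log A-\log A'|\le\gamma^{-1}|A-A'|^\gamma\min(A,A')^{-\gamma}$ for $A,A'>0$.
Since $\gamma<1$, we obtain for all complex $\zeta$ with $|\zeta|\le4$
\begin{equation}\label{oneD}
\int_I|w(x+\zeta)|\dd x\le C|w(z_0)|,\qquad
\int_I|w(x+\zeta)-w(x)|\dd x\le C|\zeta|^\gamma|w(z_0)|.
\end{equation}
Averaging over $z_0\in I$, we may also replace $|w(z_0)|$ by $\int_I|w|$.

\emph{Lebesgue measure.} Start from a point of $D^d(0,1)$ where $u=-\ell$, and use the
first bound in \eqref{oneD} in each variable in turn. This gives
\begin{equation}\label{L1}
\int_{I^d}|u(x+\zeta)|\dd x\le C\ell\qquad(\zeta\in D^d(0,4)).
\end{equation}
Now pass from $x$ to $x+\zeta$ one coordinate at a time. The averaged form of the second
bound in \eqref{oneD}, combined with \eqref{L1}, yields
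$\int_{I^d}|u(x+\zeta)-u(x)|\dd x\le C\ell|\zeta|^\gamma$. By the sub-mean value property,
$u^*(x,h)-u(x)$ is at most $4^d$ times the mean of $|u(x+\zeta)-u(x)|$ over
$\zeta\in D^d(0,2h)$. Therefore
\begin{equation}\label{Leb}
\int_{I^d}\big(u^*(x,h)-u(x)\big)\dd x\le C\ell h^\gamma\qquad(0<h\le2).
\end{equation}

\emph{The measure $\lambda$.} If $h\le1$, $x\in B(0,1)$ and $x'\in B(x,h/2)$, then
\[
u^*(x,h)-u^*(x,h/2)\le u^*(x',2h)-u(x').
\]
We average in $x'$, integrate in $x$ with respect to $\lambda$, and use Fubini's theorem
and \eqref{Leb}:
\[
\int\big(u^*(x,h)-u^*(x,h/2)\big)\dd\lambda(x)
\le Ch^{-d}\,Mh^s\,\ell h^\gamma=CM\ell h^\beta .
\]
Summing over the radii $2^{-i}h$, $i\ge0$, proves \eqref{psh2}. Finally, \eqref{L1} implies
$u^*(x,1)\ge-C\ell$ on $B(0,1)$, and $\lambda$ has mass at most $M$. So \eqref{psh1}
follows from \eqref{psh2} with $h=1$.
\end{proof}

The second lemma selects a small ball in the variables $(t,x)$ and a good velocity. It
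combines a standard rescaling at a ball of almost maximal density with Kaufman's proof
\cite{Ka} of Marstrand's projection theorem (see \cite{Mat}). It will be essential that
the bound obtained for $\lambda$ depends neither on $M$ nor on $r_0$.

\begin{lemma}\label{proj}
Let $R\ge1$ and $d-1<s<s'<\min(\alpha,d)$. There is $C=C(d,R,s,s')$ with the following
property. Let $0<r_0\le1$, and let $\nu$ be a probability measure on
$[0,1]\times B(0,R)\subset\R^{1+d}$ such that $\nu(B(y,\varrho))\le M\varrho^\alpha$ for
all $y$ and $\varrho$. Then there exist $(t_*,x_*)\in\R^{1+d}$, $v_*\in B(0,1)$, a radius
$r$ and a probability measure $\lambda$ on $B(0,1)\subset\R^d$ such that
\begin{equation}\label{proj1}
\Big(\frac{r_0^2}{CM}\Big)^{1/(\alpha-s')}\le r\le r_0,\qquad
\lambda(B(X,\varrho))\le C\varrho^s\quad\text{for all }X,\varrho,
\end{equation}
and such that for every $X\in\supp\lambda$ there is $\theta\in[-1,1]$ with
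\begin{equation}\label{proj2}
(t_*+r\theta,\ x_*+2rX+r\theta v_*)\in\supp\nu .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Theta\le M$ be the supremum of $\varrho^{-s'}\nu(B(y,\varrho))$ over $y\in\R^{1+d}$
and $0<\varrho\le r_0$. Some ball of radius $r_0$ has measure at least $cr_0^{d+1}$, so
$\Theta\ge cr_0^2$. Choose $y_*=(t_*,x_*)$ and $r\le r_0$ with
$\nu(B(y_*,r))\ge\Theta r^{s'}/2$. Then $Mr^{\alpha-s'}\ge\Theta/2$, which gives the lower
bound on $r$.

Restrict $\nu$ to $B(y_*,r)$, normalize it, and transport it by $y\mapsto(y-y_*)/r$. We get
a probability measure $\tilde\nu$ on the unit ball with
$\tilde\nu(B(y,\varrho))\le2\varrho^{s'}$ for all $\varrho>0$. Its energy
$I_s(\tilde\nu)=\iint|y-y'|^{-s}\dd\tilde\nu(y)\dd\tilde\nu(y')$ is thus at most $C$.

Put $\pi_v(t,x)=(x-tv)/2$. Since $s<d$, we have
\[
\int_{B(0,1)}|\pi_v(t,x)|^{-s}\dd v\le C|(t,x)|^{-s}.
\]
Indeed, if $|x|\ge2|t|$ then $|x-tv|\ge|x|/2$, and otherwise we write
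$|x-tv|=|t|\,|x/t-v|$. By Fubini's theorem, there is $v_*\in B(0,1)$ such that the image
$\lambda_0$ of $\tilde\nu$ under $\pi_{v_*}$ has energy $I_s(\lambda_0)\le C_*$, for a
constant $C_*$. The set where $\int|X-X'|^{-s}\dd\lambda_0(X')\le2C_*$ has
$\lambda_0$-measure at least $1/2$. Let $\lambda$ be the normalized restriction of
$\lambda_0$ to this set. Then $\lambda(B(X,\varrho))\le4C_*(2\varrho)^s$. Finally
$\supp\lambda\subset\pi_{v_*}(\supp\tilde\nu)\subset B(0,1)$, and this gives \eqref{proj2}.
\end{proof}

\section{A local inequality}

The following proposition is the core of the proof. It propagates smallness from a set of
codimension less than two in the variables $(t,x)$. Given a time scale $\tau\in(0,1]$, we
write
\[
\cD(\varrho)=D^1(0,\varrho\tau)\times D^{2d}(0,\varrho)\subset
\mathbb C_t\times\mathbb C^{2d}_{x,v}.
\]

\begin{proposition}\label{local}
Let $R\ge2$ and $\alpha>d-1$. There are $c,L_0>0$, depending only on $d,R,\alpha$, such
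that the following holds for $L\ge L_0$ and $1/L\le\tau\le1$. Let $F$ be a holomorphic
solution of $(\partial_t+v\cdot\nabla_x-\Delta_v)F=0$ near $\cD(9R)$, with $|F|\le1$ on
$\cD(9R)$. Let $\nu$ be a probability measure on $[0,\tau]\times B(0,R)$ such that
$\nu(B(y,\varrho))\le L^3\varrho^\alpha$ for all $y$ and $\varrho$. If
\begin{equation}\label{small}
|F|\le e^{-L}\quad\text{on }\supp\nu\times D^d(0,2),
\end{equation}
then $|F|\le e^{-cL/\log L}$ on $\cD(R)$.
\end{proposition}

\begin{proof}
Fix $d-1<s<s'<\min(\alpha,d)$, and put $\beta=(s-d+1)/2<1/2$. Throughout, $L$ is large
in terms of $d,R,\alpha$.

\emph{Step 1: rescaling.} Apply Lemma \ref{proj} with $M=L^3$ and $r_0=L^{-9/\beta}$.
Then $L^{-C}\le r\le L^{-9/\beta}$, and $(t_*,x_*)$ lies within $4r$ of $\supp\nu$. Put
$\rho=r^{1/3}\le L^{-3/\beta}$ and
\[
G(\theta,X,V)=F(t_*+r\theta,\ x_*+2rX+r\theta v_*,\ v_*+\rho V).
\]
This function is holomorphic and bounded by $1$ on $D^{1+2d}(0,9)$. The equation for $F$
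becomes
\begin{equation}\label{Geq}
\partial_\theta G=\rho\,\big(\Delta_VG-\tfrac12V\cdot\nabla_XG\big).
\end{equation}
Define
\[
\Phi(X)=\max\Big\{e^{-L},\ \sup_{(\theta,V)\in D^{1+d}(0,1)}|G(\theta,X,V)|\Big\},
\qquad u=\log\Phi .
\]
The function $u$ is continuous and plurisubharmonic near $D^d(0,8)$, and $-L\le u\le0$.
In particular $\ell:=-u^*(0,1)\le L$.

\emph{Step 2: derivatives in velocity.} Fix $X\in D^d(0,1)$ and $|\theta|\le1$. The
function $\log|G(\theta,X,\cdot)|$ is at most $u(X)$ on $D^d(0,1)$ and at most $0$ on
$D^d(0,e)$. By the three-circles theorem, it is at most $(1-1/L)u(X)\le u(X)+1$ on
$D^d(0,1+1/L)$. Cauchy's inequalities give
\begin{equation}\label{dV}
|\Delta_VG(\theta,X,V)|\le2de\,L^2\,\Phi(X)\qquad\text{for }(\theta,V)\in D^{1+d}(0,1).
\end{equation}

\emph{Step 3: derivatives in position.} Let $h=L^{-2/\beta}$. By \eqref{psh2} and
\eqref{proj1},
\[
\int\big(u^*(X,h)-u(X)\big)\dd\lambda(X)\le CLh^\beta=\frac CL\le\frac12 .
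\]
Hence the set $\mathcal G=\{X\in\supp\lambda:\ u^*(X,h)\le u(X)+1\}$ satisfies
$\lambda(\mathcal G)\ge1/2$. For $X\in\mathcal G$ and $1\le i\le d$, Cauchy's inequalities
give
\begin{equation}\label{dX}
|\partial_{X_i}G(\theta,X,V)|\le e\,L^{2/\beta}\,\Phi(X)\qquad
\text{for }(\theta,V)\in D^{1+d}(0,1).
\end{equation}

\emph{Step 4: transport along the lines.} Let $X\in\mathcal G$. By \eqref{Geq}, \eqref{dV}
and \eqref{dX},
\[
|\partial_\theta G(\theta,X,V)|\le C\rho L^{2/\beta}\Phi(X)\le\tfrac14\Phi(X)
\qquad\text{for }(\theta,V)\in D^{1+d}(0,1).
\]
By \eqref{proj2} and \eqref{small}, there is $\theta_0\in[-1,1]$ such that
$|G(\theta_0,X,V)|\le e^{-L}$ for all $V\in D^d(0,1)$. Integrating along the segment from
$\theta_0$ to $\theta$, we find $\Phi(X)\le e^{-L}+\Phi(X)/2$. Thus $u\le\log2-L$ on
$\mathcal G$, and \eqref{psh1} gives $(L-\log2)/2\le C\ell$. In other words,
\[
|G|\le e^{-cL}\quad\text{on }D^{1+2d}(0,1).
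\]

\emph{Step 5: return to the unit scale.} Let $P_*=(t_*,x_*,v_*)\in\cD(2R)$. By Step 4,
$|F|\le e^{-cL}$ on $P_*+\cD(r)$. Also $|F|\le1$ on $P_*+\cD(6R)$. The three-circles
theorem, in the variables $(t/\tau,x,v)$, yields
\[
\log|F|\le-cL\,\frac{\log2}{\log(6R/r)}\quad\text{on }P_*+\cD(3R)\supset\cD(R).
\]
Since $r\ge L^{-C}$, the proposition follows.
\end{proof}

\begin{remark}
The factor $\log L$ cannot be removed here. Take $d=1$, $\tau=1$, and
$\nu=\mathrm dt\otimes\delta_0$. The polynomial $F_n=\sum_{k=0}^nc_kx^{n-k}v^{3k}$, with
$c_0=1$ and $(3k+3)(3k+2)c_{k+1}=(n-k)c_k$, is a stationary solution, and
$0<c_k\le\binom nk/k!$. So $|F_n|\le C^n$ on $\cD(9R)$ and $|F_n(0,v)|\le8^n/n!$ for
$|v|\le2$, while $F_n(1,0)=1$.
\end{remark}

\section{A spectral inequality}

The solution of \eqref{K} is $g(t)=S(t)g_0$, where
\begin{equation}\label{formula}
S(t)f(x,v)=\frac1{(2\pi)^{2d}}\int_{\R^{2d}}
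e^{i\xi\cdot(x-tv)+i\eta\cdot v-q_t(\xi,\eta)}\hat f(\xi,\eta)\dd\xi\dd\eta
\end{equation}
and $q_t(\xi,\eta)=t|\eta|^2-t^2\xi\cdot\eta+t^3|\xi|^2/3$. A function with bounded
spectrum may vanish on $\supp\mu$, so there is no spectral inequality at a fixed time. The
following substitute uses a short time window.

\begin{theorem}\label{spectral}
Let $\mu$ be as in Theorem \ref{main}. There are $C$ and $N_0\ge3$, depending only on
$d,a,b,R,K$, with the following property. If $N\ge N_0$, if $f\in L^2(\R^{2d})$ satisfies
$\supp\hat f\subset B(0,N)$, and if $J\subset[0,1/N]$ is measurable with $|J|\ge N^{-2}$,
then
\begin{equation}\label{spec}
\|f\|\le e^{CN\log N}\Big(\frac1{|J|}\int_J\|S(t)f\|_{L^2(\mu)}^2\dd t\Big)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
As in Kovrijkine's method \cite{Ko}, we estimate $f$ on unit cells and then sum. Put
$g(t)=S(t)f$, $R'=R+\sqrt d$ and $\tau=1/N$.

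\emph{Step 1: moving cells.} For $j=(j',j'')\in\Z^d\times\Z^d$, let
\[
g_j(t,x,v)=g(t,\,x+j'+tj'',\,v+j''),\qquad M_j=\sup_{\cD(9R')}|g_j| .
\]
The function $g_j$ is given by \eqref{formula} with $\hat f$ replaced by
$e^{ij\cdot(\xi,\eta)}\hat f$. It is therefore an entire solution of the equation. For
$(t,x,v)\in\cD(10R')$ and $|(\xi,\eta)|\le N$, the exponential in \eqref{formula} has
modulus at most $e^{CN}$. Cover $B(0,N)$ by $O(N^{2d})$ cubes of side $2\pi$ and apply
Parseval's identity on each. We get $\sum_j|g_j|^2\le e^{CN}\|f\|^2$ on $\cD(10R')$. By the
mean value inequality, $M_j^2$ is at most $C$ times the mean of $|g_j|^2$ over $\cD(10R')$.
Hence
\begin{equation}\label{Mj}
\Big(\sum_jM_j^2\Big)^{1/2}\le e^{C_0N}\|f\| .
\end{equation}

\emph{Step 2: the observation in a moving cell.} Fix $j$. For $t\in J$, take the measures
of Definition \ref{def} at the point $(\lfloor j'+tj''\rfloor,j'')\in\Z^{2d}$, and
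translate them by $-(j'+tj'',j'')$. This gives probability measures $\sigma_t$ and
$\kappa_{t,x}$ on $B(0,R')$. They depend measurably on $(t,x)$, because only finitely many
lattice points occur. Put
\[
\nu_0(\mathrm dt,\mathrm dx)=\frac{\mathbf 1_J(t)}{|J|}\dd t\;\sigma_t(\mathrm dx),\qquad
\varepsilon_j^2=\iint|g_j(y,v)|^2\,\kappa_y(\mathrm dv)\,\nu_0(\mathrm dy),
\]
where $y=(t,x)$. By \eqref{thick}, and however large $j''$ is,
\begin{equation}\label{nu0}
\nu_0(B(y,\varrho))\le2KN^2\varrho^{a+1}.
\end{equation}
For each $t$, the sets $B(j'+tj'',R')\times B(j'',R')$, $j\in\Z^{2d}$, have overlap
bounded in terms of $d$ and $R$. So the first condition in \eqref{thick} gives
\begin{equation}\label{eps}
\sum_j\varepsilon_j^2\le\frac C{|J|}\int_J\|g(t)\|_{L^2(\mu)}^2\dd t .
\end{equation}

\emph{Step 3: the estimate in one cell.} We claim that there is a constant $A$ such that,
for $N$ large, all $L\ge N$ and all $j$,
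\begin{equation}\label{cell}
\sup_{\cD(R')}|g_j|\le e^{AL}\varepsilon_j+e^{-cL/\log L}M_j .
\end{equation}
This is clear if $M_j\le e^{AL}\varepsilon_j$. Otherwise put $F=g_j/M_j$. By Chebyshev's
inequality, there is a set $Y\subset[0,\tau]\times B(0,R')$ with $\nu_0(Y)\ge1/2$ on which
$\int|F(y,v)|^2\kappa_y(\mathrm dv)\le2e^{-2AL}$. By Jensen's inequality,
\[
\int\big|\log|F(y,v)|\big|\,\kappa_y(\mathrm dv)\ge AL-1\qquad(y\in Y).
\]
Since $b>d-1$, we can apply \eqref{psh1}, with $s=b$, to $V\mapsto\log|F(y,R'V)|$, unless
$F(y,\cdot)$ vanishes identically. In both cases, if $A$ is large enough in terms of
$d,b,R,K$,
\[
|F(y,v)|\le e^{-(AL-1)/C}\le e^{-L}\qquad(y\in Y,\ v\in D^d(0,R')).
\]
Let $\nu$ be the normalized restriction of $\nu_0$ to $Y$. By continuity, \eqref{small}
holds. By \eqref{nu0}, $\nu(B(y,\varrho))\le L^3\varrho^{a+1}$ when $N\ge4K$. Since
$a+1>d-1$, Proposition \ref{local} applies and proves \eqref{cell}.

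\emph{Step 4: summation.} The left side of \eqref{cell} bounds $|f|$ on $j+[0,1]^{2d}$.
By \eqref{Mj},
\[
\|f\|\le e^{AL}\Big(\sum_j\varepsilon_j^2\Big)^{1/2}+e^{C_0N-cL/\log L}\|f\| .
\]
Take $L=A'N\log N$, with $A'\ge1$ and $cA'\ge2C_0+2$. For $N$ large we have $L\le N^2$, so
the last term is at most $e^{-N}\|f\|$. We absorb it and use \eqref{eps}.
\end{proof}

\section{Proofs of Theorem \ref{main} and Corollaries \ref{sets} and \ref{control}}

We use two more estimates. Since unit balls have measure at most $K$, the Sobolev
embedding on unit cubes gives
\begin{equation}\label{trace}
\|f\|_{L^2(\mu)}\le C\|f\|_{H^{d+1}(\R^{2d})}.
\end{equation}
Next, by \eqref{formula} (see the proof of \cite[Proposition 3.1]{Z}),
\begin{equation}\label{decay}
|\widehat{S(t)f}(\xi,\eta)|\le
e^{-\min(t,t^3)(|\xi|^2+|\eta|^2)/30}\,|\hat f(\xi,\eta+t\xi)| .
\end{equation}
In particular $S(t)$ is a contraction on $L^2$, and it is bounded on each Sobolev space,
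locally uniformly in $t\ge0$. The rest of the argument is the Lebeau--Robbiano method
\cite{LR}, in the telescoping form of \cite{Mi,PW} that is also used in \cite{Z}.

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal O=\frac2{|E|}\int_E\|g(t)\|_{L^2(\mu)}\dd t$, which we may assume finite.
The set $E_0$ of those $t\in E$ for which $\|g(t)\|_{L^2(\mu)}\le\mathcal O$ has measure at
least $|E|/2$. Put $\delta_k=2^{-k-2}m$. Since $\sum_{k\ge1}2(1+T)\delta_k=|E|/2$, there are
times $T=t_1>t_2>\dots>0$ such that
\[
|E_0\cap(t_{k+1},t_k)|=2(1+T)\delta_k .
\]

Fix $k$ and $N\ge\max(N_0,\delta_k^{-3})$. The set $E_0\cap[t_{k+1}+\delta_k,t_k)$ has
measure at least $(1+T)\delta_k$. It is covered by at most $N(1+T)$ intervals
$[t',t'+1/N]$ with $t_{k+1}+\delta_k\le t'<t_k$. For one of them, the set
$J=(E_0-t')\cap[0,1/N]$ satisfies $|J|\ge\delta_k/N\ge N^{-2}$.

Write $g(t')=f+f'$, where $\hat f$ is the restriction of $\hat g(t')$ to $B(0,N)$. For
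$\varrho\ge N$ we have $\delta_k^3\varrho^2/30\ge\varrho/60+\delta_k^3N^2/60$. So
\eqref{decay} gives
\[
\|f'\|_{H^{d+1}}\le Ce^{-\delta_k^3N^2/60}\|g(t_{k+1})\| .
\]
By \eqref{trace}, $\|S(t)f\|_{L^2(\mu)}\le\mathcal O+C\|f'\|_{H^{d+1}}$ for $t\in J$. We
apply Theorem \ref{spectral} to $f$ and use $\|g(t_k)\|\le\|f\|+\|f'\|$. For some
$C_1\ge1$, we obtain
\begin{equation}\label{step}
\|g(t_k)\|\le e^{C_1N\log N}\Big(\mathcal O+e^{-\delta_k^3N^2/60}\|g(t_{k+1})\|\Big).
\end{equation}

Now put
\[
N_k=16^kC_2\,m^{-3}\log\frac2m,\qquad \phi_k=C_1N_k\log N_k .
\]
Then $\delta_k^3N_k=2^{k-6}C_2\log(2/m)$, whereas
$\log N_{k+1}\le3(k+1)+\log C_2+4\log(2/m)$. We can thus fix $C_2$, independently of $k$
and $m$, so that $N_k\ge\max(N_0,\delta_k^{-3})$ and
$\delta_k^3N_k^2/60\ge2\phi_{k+1}$. With $N=N_k$, \eqref{step} implies
\[
e^{-2\phi_k}\|g(t_k)\|-e^{-2\phi_{k+1}}\|g(t_{k+1})\|\le e^{-\phi_k}\mathcal O .
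\]
The norms $\|g(t_k)\|$ are bounded and $\sum_ke^{-\phi_k}\le1$. Summing over $k$ gives
$\|g(T)\|\le e^{2\phi_1}\mathcal O$. Since $\phi_1\le Cm^{-3}\log^2(2/m)$ and $|E|\ge m$,
this is \eqref{obs}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sets}]
By Frostman's lemma \cite[Theorem 8.8]{Mat}, a compact set $A\subset\R^d$ with
$\mathcal H^a_\infty(A)>0$ carries a probability measure that gives each ball of radius $r$
a mass at most $Cr^a/\mathcal H^a_\infty(A)$. For $a=0$ one takes a Dirac mass. For
$i\in\Z^d$, let $\sigma^i$ and $\kappa^i$ be such measures on $\omega_x\cap B(i,R)$ and
$\omega_v\cap B(i,R)$, with exponents $a$ and $b$. Then
$\mu=(\sum_i\sigma^i)\otimes(\sum_i\kappa^i)$ is $(a,b)$-thick and is carried by $\omega$.
Unit cubes have bounded $\mu$-measure, so the result follows from \eqref{obs}. For the last
assertion, recall that a set has positive $\mathcal H^a_\infty$ content when $a$ is smaller
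than its dimension. When $d=1$ we take $a=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{control}]
By \eqref{trace}, the map $u\mapsto u\mu$ is bounded from $L^2(\mu)$ to $H^{-d-1}$, so
Duhamel's formula defines $y$. The transpose $S'(t)$ of $S(t)$ is conjugate to $S(t)$ by
the reflection $x\mapsto-x$, which preserves $(a,b)$-thickness. Theorem \ref{main},
applied on the set $T-E$, gives for all $\varphi\in H^{d+1}$
\[
|\langle y_0,S'(T)\varphi\rangle|\le
C_{obs}\|y_0\|\int_E\|S'(T-t)\varphi\|_{L^2(\mu)}\dd t .
\]
By the Hahn--Banach theorem in $L^1(E;L^2(\mu))$, there is $u\in L^\infty(E;L^2(\mu))$, of
norm at most $C_{obs}\|y_0\|$, such that
\[
\langle y_0,S'(T)\varphi\rangle+\int_E\int u(t)\,S'(T-t)\varphi\dd\mu\dd t=0
\qquad\text{for all }\varphi\in H^{d+1}.
\]
The left side is $\langle y(T),\varphi\rangle$.
\end{proof}

\section{Proof of Theorem \ref{sharp}}

\begin{proof}[Proof of (i)]
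Let $\varphi\ne0$ with $\hat\varphi\in C_c^\infty(\R^{2d})$, and put
$f_\varepsilon(x,v)=\varepsilon^d\varphi(\varepsilon x,\varepsilon v)\sin v_1$. For small
$\varepsilon$ we have $\|f_\varepsilon\|^2=\|\varphi\|^2/2$. The spectrum of
$f_\varepsilon$ lies within $O(\varepsilon)$ of the points $(0,\pm e_1)$, so
$q_t=t+O(\varepsilon)$ there. By \eqref{formula}, uniformly for $t\in[0,T]$,
\[
S(t)f_\varepsilon(x,v)=e^{-t}f_\varepsilon(x-tv,v)+O(\varepsilon)\quad\text{in }H^{d+1}.
\]
The main term vanishes on $\supp\mu$. By \eqref{trace}, the integral in \eqref{obs} tends
to $0$, while the left side tends to $e^{-T}\|\varphi\|/\sqrt2$.
\end{proof}

\begin{proof}[Proof of (ii)]
We may assume $d=k$, since the general case follows by taking the tensor product with a
fixed nonzero solution in the other variables. The equation is invariant under
$g\mapsto g(Tt,T^{3/2}x,T^{1/2}v)$. So we may also assume $T=1$, after replacing $p$ by
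$pT^{-3/2}$. We shall count dimensions. Constants depend only on $k$, except for $C_p$.

Let $n$ be a large integer, $z=(x,v)$ and $Z=z/\sqrt n$. Consider the space $\mathcal F_n$
of the functions
\[
f(z)=Q(Z)\prod_{i=1}^{2k}\Big(\frac{\sin Z_i}{Z_i}\Big)^{2n},
\]
where $Q$ is a polynomial of degree less than $n$ in each variable. It has dimension
$n^{2k}$, and its elements have spectrum in $[-2\sqrt n,2\sqrt n]^{2k}$.

Let $f\in\mathcal F_n$ with $\|f\|=1$, and let $g(t)=S(t)f$. The norm of $Q$ in
$L^2([0,1]^{2k})$ is at most $e^{Cn}$, and hence so are its coefficients. It follows that
$|f(z)|\le e^{Cn}(1+|Z|)^{-n}$ on $\R^{2k}$. By \eqref{formula}, $g(t,x,v)$ is the
expectation of $f((x-tv,v)+W_t)$, where $W_t$ is a centred Gaussian vector whose covariance
is bounded for $t\in[0,1]$. We have
\[
(1+|Z'+W_t/\sqrt n|)^{-n}\le(1+|Z'|)^{-n}e^{\sqrt n|W_t|},\qquad
\mathbb E\,e^{\sqrt n|W_t|}\le e^{Cn},
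\]
and $|(x-tv,v)|\ge|z|/2$. Moreover $q_1\le Cn$ on the spectrum of $f$. So there is
$C_3\ge1$ such that
\begin{equation}\label{trial}
\|g(1)\|\ge e^{-C_3n},\qquad |g(t,z)|\le e^{C_3n}(1+|Z|)^{-n}\quad(0\le t\le1).
\end{equation}
Put $A=e^{6C_3}$. For $n>2k$ and $t\in[0,1]$,
\begin{equation}\label{tail}
\int_{|Z|\ge A}|g(t)|^2\dd\mu\le e^{2C_3n}A^{-n}\int(1+|Z|)^{-n}\dd\mu
\le C_p\,n^ke^{-4C_3n}.
\end{equation}

For each $x\in p\Z^k$ with $|x|\le A\sqrt n$, consider the entire function
\[
(t,V)\longmapsto g(t,x,A\sqrt n\,V).
\]
By \eqref{formula} it is bounded by $e^{C_4n}$ on $D^{1+k}(0,2)$. Fix an integer $A'$ with
$2^{-A'}e^{C_4}\le e^{-2C_3}$. We require that all these functions vanish to order at least
$A'n$ at the origin. The Schwarz lemma then bounds them by $e^{-2C_3n}$ on $D^{1+k}(0,1)$.
Together with \eqref{tail}, this gives
\begin{equation}\label{tiny}
\sup_{0\le t\le1}\|g(t)\|_{L^2(\mu)}\le C_p\,n^{k/2}e^{-2C_3n}.
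\end{equation}
Our requirement consists of at most
\[
\Big(1+\frac{2A\sqrt n}{p}\Big)^k(A'n)^{k+1}
\]
linear conditions on $f$. For large $n$ this number is smaller than $n^{2k}$ if $k\ge3$,
and also if $k=2$ and $p^2>4A^2A'^3$. In these cases some $f\in\mathcal F_n$ with $\|f\|=1$
satisfies all the conditions. As $n\to\infty$, \eqref{trial} and \eqref{tiny} contradict
\eqref{obs}.
\end{proof}

An $(a,b)$-thick measure remains thick when $a$ and $b$ are lowered. The last assertion of
Theorem \ref{sharp} therefore follows from Theorem \ref{main}, from (i), and from (ii) with
$k=2$ and $p$ large.

\begin{remark}\label{cost}
Suppose that $\mu$ is $(a,b)$-thick and vanishes on $B(x_0,r)\times\R^d$ for some $x_0$ and
$r>0$. Consider the fundamental solution
\[
\Gamma(t,x,v)=c_d\,t^{-2d}\exp\Big(-\frac{|v|^2}{4t}-\frac{3|x-x_0-tv/2|^2}{t^3}\Big).
\]
For $T\le1$ we have $\|\Gamma(2T)\|\ge c$, and $\|\Gamma(t)\|_{L^2(\mu)}\le Ce^{-c/T^3}$ for
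$T\le t\le2T$. Taking $g(t)=\Gamma(T+t)$, we see that any constant in \eqref{obs} with
$E=(0,T)$ is at least $e^{c/T^3}$ for small $T$. So the constant of Theorem \ref{main} is
optimal for such measures, up to the logarithmic factor in the exponent.
\end{remark}

\end{document}
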